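# An Optimal Convergence Ball for a Family of Fifth and Sixth Order Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We improve the local convergence theorem of Argyros et al. (*Symmetry* 2021, 13, 715) for the Behl–Martínez family of methods with parameter $\alpha\in\mathbb R$. Under weaker hypotheses we obtain a ball that contains the earlier one. Under Lipschitz conditions the error bound has order five instead of four. When the derivative and the divided difference are controlled by a single Lipschitz constant $L$ on the ball of radius $1/L$, the new radius is, for every $\alpha$, the largest one that guarantees monotone convergence in all Banach spaces and for all admissible divided differences. For $\alpha\le0$ and $\alpha\ge91/36$ it is also the exact radius of convergence of that class. For the sixth order member $\alpha=-1$ it equals $0.5269\ldots/L$, against the earlier $0.1095\ldots/L$, and a quadratic operator has a 3-cycle on the boundary sphere. Three numerical examples are compared.

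**Keywords:** Banach spaces; local convergence; divided difference; optimal radius; periodic orbit

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\mathscr D\subseteq X$ be convex, and let $F:\mathscr D\to Y$ be Fréchet differentiable. We are concerned with approximating a simple solution $x_*$ of
$$F(x)=0.\tag{1}$$
For this purpose, Behl and Martínez [1] proposed the family
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\alpha F'(x_n)^{-1}(F(x_n)+F(y_n))-(1-\alpha)[y_n,x_n;F]^{-1}F(x_n),\\
x_{n+1}&=z_n-[y_n,z_n;F]^{-1}F(z_n),
\end{aligned}\tag{2}$$
where $\alpha\in\mathbb R$. The divided difference is any map $[\cdot,\cdot;F]:\mathscr D\times\mathscr D\to\mathscr L(X,Y)$ that satisfies $[v,v;F]=F'(v)$ and the secant equation $[v,v';F](v-v')=F(v)-F(v')$. Using derivatives of high order, they obtained order five, and order six for $\alpha=-1$.

The closest earlier work is that of Argyros, Sharma, Argyros, Parhi and Sunanda [2]. They found a computable convergence radius for (2) from conditions on $F'$ and the divided difference alone. We know of no later enlargement of that radius. In the Lipschitz case their error bound has order four, and they do not discuss how far the radius is from optimal.

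For Newton's method the optimal radius is known. It is $2/(3L)$ under a Lipschitz condition [3,4]. Wang [5] and Ferreira [6] extended this result to conditions imposed along rays from $x_*$, proving optimality by means of a cycle. We borrow both ideas. We also use a separate center condition, as in Argyros [7]. The convergence ball of the secant method was studied in [8]. Orders of other multi-step methods have been derived from low order derivatives in [9,10].

This article contains two main results.

- Theorem 1 gives a radius $\rho$ and error bounds under fewer hypotheses than in [2]. It contains the theorem of [2] (Proposition 1) and yields order five under Lipschitz conditions (Corollary 1).
- Theorem 2 shows that, for the one-constant Lipschitz data (15), $\rho$ cannot be enlarged for any real $\alpha$, even under the stronger hypotheses of [2].

The main tool is a one-parameter family of identities for the last substep. These identities show that $z_n$ need not be closer to $x_*$ than $x_n$. They also expose a cancellation between the errors of $y_n$ and $z_n$.

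Section 2 contains the convergence analysis, Section 3 the optimality analysis, and Section 4 the examples.

## 2. Convergence

We begin with the scalar functions. Let $R>0$, and let $\omega_0,\omega:[0,R)\to[0,\infty)$ and $\omega_2:[0,R)^2\to[0,\infty)$ be continuous and non-decreasing. The choice $\omega\equiv\infty$ is also permitted.

(a) For $t\in[0,R)$ put
$$W(t)=\int_0^t\omega_0(\xi)\,d\xi,\qquad N=t\int_0^1\min\{\omega((1-\theta)t),\ \omega_0(t)+\omega_0(\theta t)\}\,d\theta .$$

(b) Define the following functions of $t$, one after another:
$$a=\omega_0(t),\quad s=\frac N{1-a},\quad w=W(s),\quad f=s+w,\quad b=\omega_2(s,t),\tag{3}$$
$$J=\frac{|\alpha|aw}{1-a}+\frac{|1-\alpha|bf}{1-b},\qquad u=w+\frac{|\alpha|as}{1-a}+J,\qquad c=\omega_2(s,u).\tag{4}$$
Call $t\in(0,R)$ *regular* if $a<1$, $s<R$, $b<1$, $u<R$ and $c<1$.

(c) For regular $t$ and $\lambda\in[0,1]$ set
$$\begin{aligned}\Phi(t,\lambda)={}&(1-\lambda)w+\lambda W(u)\\&+\frac c{1-c}\Big[N\sum_{k\ge0}|1-\lambda-\lambda\alpha k|\,a^k+|1-2\lambda|w+\lambda W(u)+\lambda J\Big],\end{aligned}\tag{5}$$
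and $\varphi(t)=\min_{0\le\lambda\le1}\Phi(t,\lambda)$. In particular,
$$\Phi(t,0)=\frac{w+cs}{1-c},\qquad \Phi(t,1)=\frac{W(u)+cu}{1-c}.\tag{6}$$

(d) With the convention $\sup\emptyset=0$, let
$$\rho=\sup\{t:\ t\text{ is regular and }\varphi(t)<t\}.\tag{7}$$

The functions $a,b,c$ are non-decreasing, and so are the quotients of $N,s,w,J,u,W(u)$ by $t$. Hence the regular numbers form an open interval with left endpoint $0$, on which $\varphi(t)/t$ is non-decreasing. Every $t\in(0,\rho)$ is therefore regular and satisfies $\varphi(t)<t$.

Write $S(x_*,R)$ for the open ball with center $x_*$ and radius $R$. We use the following conditions (C), for all $x,y\in S(x_*,R)$ and $\theta\in[0,1]$.

$(C_1)$ $S(x_*,R)\subseteq\mathscr D$, $F(x_*)=0$ and $F'(x_*)^{-1}\in\mathscr L(Y,X)$.

$(C_2)$ $\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\omega_0(\|x-x_*\|)$.

$(C_3)$ $\|F'(x_*)^{-1}([y,x;F]-F'(x_*))\|\le\omega_2(\|y-x_*\|,\|x-x_*\|)$.

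$(C_4)$ $\|F'(x_*)^{-1}(F'(x)-F'(x_*+\theta(x-x_*)))\|\le\omega((1-\theta)\|x-x_*\|)$.

Condition $(C_4)$ is optional, since it is void for $\omega\equiv\infty$.

**Theorem 1.** *Assume (C), and let $x_0\in S(x_*,\rho)$. Then method (2) is well defined, $y_n,z_n\in S(x_*,R)$, $x_n\in S(x_*,\rho)$, and $x_n\to x_*$. Whenever $t_n=\|x_n-x_*\|>0$,*
$$\|y_n-x_*\|\le s(t_n),\qquad\|z_n-x_*\|\le u(t_n),\qquad t_{n+1}\le\varphi(t_n)<t_n.\tag{8}$$
*Suppose, moreover, that $(C_2)$ holds on all of $\mathscr D$, with $\omega_0$ continuous and non-decreasing on $[0,\infty)$, and that $W(r_4)<r_4$. Then $x_*$ is the only solution of (1) in $\mathscr D\cap S(x_*,r_4)$.*

**Proof.** Replacing $F$ by $F'(x_*)^{-1}F(x_*+\cdot)$, and the divided difference accordingly, we may assume that $x_*=0$ and $F'(0)=I$. Put $G(v)=v-F(v)$. By $(C_2)$ and the mean value inequality, $\|G(v)\|\le W(\|v\|)$.

Let $t=\|x\|$ be regular, and denote the three substeps from $x$ by $y,z,x^+$.

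*First substep.* Put $E=I-F'(x)$ and $d=F'(x)x-F(x)$. Then $\|E\|\le a<1$. The curve $\theta\mapsto\theta F'(x)x-F(\theta x)$ has derivative $(F'(x)-F'(\theta x))x$, so $(C_2)$ and $(C_4)$ give $\|d\|\le N$. Thus
$$y=(I-E)^{-1}d=\sum_{k\ge0}E^kd,\qquad\|y\|\le s<R,\qquad\|F(y)\|\le f.\tag{9}$$

*Second substep.* Put $P=I-[y,x;F]$, so that $\|P\|\le b<1$. The secant equation gives $x-(I-P)^{-1}F(x)=y-(I-P)^{-1}F(y)$. Hence
$$\begin{aligned}z&=y-\big(\alpha(I-E)^{-1}+(1-\alpha)(I-P)^{-1}\big)F(y)\\&=G(y)-\sum_{k\ge1}\big(\alpha E^k+(1-\alpha)P^k\big)F(y).\end{aligned}\tag{10}$$
By (9), $\sum_{k\ge1}E^ky=\sum_{k\ge1}kE^kd$. Therefore
$$z=G(y)-\alpha\sum_{k\ge1}kE^kd+\zeta,\tag{11}$$
where $\zeta=\sum_{k\ge1}\big(\alpha E^kG(y)-(1-\alpha)P^kF(y)\big)$ has norm at most $J$. Since $N\sum ka^k=as/(1-a)$, we get $\|z\|\le u<R$.

*Third substep.* Put $Q=I-[y,z;F]$, so that $\|Q\|\le c<1$. By the secant equation,
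$$x^+=z-(I-Q)^{-1}F(z)=y-(I-Q)^{-1}F(y).$$
A convex combination of these two expressions gives
$$x^+=(1-\lambda)G(y)+\lambda G(z)-Q(I-Q)^{-1}\big((1-\lambda)F(y)+\lambda F(z)\big).\tag{12}$$
By (9) and (11),
$$(1-\lambda)F(y)+\lambda F(z)=\sum_{k\ge0}(1-\lambda-\lambda\alpha k)E^kd-(1-2\lambda)G(y)-\lambda G(z)+\lambda\zeta.\tag{13}$$
Taking norms in (12) and (13) yields $\|x^+\|\le\Phi(t,\lambda)$ for every $\lambda\in[0,1]$. Thus $\|x^+\|\le\varphi(t)$.

If some $x_n=0$, all later iterates vanish. Otherwise, induction gives (8) and $t_n\le(\varphi(t_0)/t_0)^nt_0\to0$.

Finally, a zero $v\in\mathscr D$ with $0<\|v\|<r_4$ would satisfy $\|v\|=\|G(v)\|\le\|v\|W(r_4)/r_4<\|v\|$, which is impossible. □

**Corollary 1.** *Assume (C) with $\omega_0(t)=O(t^p)$ and $\omega_2(t,t)=O(t^p)$ as $t\to0$, where $0<p\le1$. Then $\rho>0$ and, for $x_0\in S(x_*,\rho)$,*
$$t_{n+1}=O\big(t_n^{\,1+3p+p^2}\big).$$
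*For $p=1$ this is order five. Suppose in addition that $p=1$, $\alpha=-1$, $[v,v';F]=\int_0^1F'(v'+\theta(v-v'))\,d\theta$, and $F'(x_*+v)=F'(x_*)+\Lambda v+O(\|v\|^2)$ for a bounded linear map $\Lambda:X\to\mathscr L(X,Y)$. Then $t_{n+1}=O(t_n^6)$.*

**Proof.** From (3) and (4) we obtain $a,b=O(t^p)$, $s=O(t^{1+p})$, $u=O(t^{1+2p})$ and $c=O(t^{p+p^2})$. The first claim follows from $\varphi(t)\le\Phi(t,1)$.

Under the additional assumptions, and after normalization, $E=-\Lambda x+O(t^2)$ and $P=-\frac12\Lambda x+O(t^2)$. Thus $-E+2P=O(t^2)$, and (10) gives $z=O(t^4)$. Since $Q=O(t^2)$, identity (12) with $\lambda=1$ gives $x^+=O(t^6)$. □

We next compare Theorem 1 with [2, Theorem 1]. There, $(C_2)$ is assumed on $\mathscr D$, and $R_0$ is the least positive root of $\omega_0(t)=1$. On $\mathscr D\cap S(x_*,R_0)$ one assumes $(C_3)$ together with
$$\|F'(x_*)^{-1}(F'(y)-F'(x))\|\le\omega(\|y-x\|),\qquad\|F'(x_*)^{-1}F'(x)\|\le\omega_1(\|x-x_*\|),\tag{14}$$
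where $\omega_1$ is continuous and non-decreasing. Write $\Omega(t)=\int_0^1\omega_1(\theta t)\,d\theta$. The three error bounds of [2] are
$$\tilde s=g_1(t)t=\frac{t\int_0^1\omega(\theta t)\,d\theta}{1-a},\qquad
\tilde u=g_2(t)t=\tilde s+\frac{|1-\alpha|(a+\tilde b)\Omega(t)t}{(1-a)(1-\tilde b)}+\frac{|\alpha|\Omega(\tilde s)\tilde s}{1-a},$$
$$g_3(t)t=\Big[g_1(\tilde u)+\frac{(\omega_0(\tilde u)+\tilde c)\Omega(\tilde u)}{(1-\omega_0(\tilde u))(1-\tilde c)}\Big]\tilde u,$$
with $\tilde b=\omega_2(\tilde s,t)$ and $\tilde c=\omega_2(\tilde s,\tilde u)$. The radius $r<R_0$ of [2] is the first point at which some $g_k$ reaches $1$. All factors in the denominators are positive on $[0,r]$, and $\overline S(x_*,r)\subseteq\mathscr D$ is required.

**Proposition 1.** *Assume the hypotheses of [2, Theorem 1]. Let $r\le R\le R_0$ with $S(x_*,R)\subseteq\mathscr D$. Then (C) holds with $\omega_0$ replaced by $\min\{\omega_0,\omega\}$. For this choice,*
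$$s(t)\le g_1(t)t,\qquad u(t)\le g_2(t)t,\qquad\varphi(t)\le g_3(t)t\qquad(0<t<r).$$
*Consequently $\rho\ge r$. If $R>r$ and $\omega>0$ on $(0,R)$, then $\rho>r$.*

**Proof.** The first assertion follows from (14). The replacement does not increase any $g_k$, so we may assume $\omega_0\le\omega$.

Let $0<t\le r$ and $t<R$. Then $s\le\tilde s\le t$, $b\le\tilde b$, and
$$w\le s\,W(t)/t\le s\min\{a,(1-a)g_1(t)\}\le s\min\{a,1-a\}.$$
It follows that $w\le\tilde s$, that $af\le a(2-a)s\le\tilde s$, and that $f\le(1+a)t\le t/(1-a)$. Also $\Omega\ge\omega_1(0)\ge1$. Therefore
$$u=w+\frac{|\alpha|af}{1-a}+\frac{|1-\alpha|bf}{1-b}\le\tilde u\le t .$$
Hence $c\le\tilde c$, the number $t$ is regular, and (6) gives
$$\Phi(t,1)\le g_3(t)t-g_1(\tilde u)\tilde u .$$
This proves the three inequalities. Under the last assumptions it also gives $\Phi(r,1)<r$, so $\rho>r$ by continuity. □

For nonzero linear functions $\omega_0,\omega$ and $\omega_2(s,t)=L_0(s+t)/2$, one has $g_3(t)t\ge\tilde c\tilde u\ge\text{const}\cdot t^4$. Thus Corollary 1 does not follow from the bounds of [2].

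## 3. Optimality Analysis of the Family (2)

Throughout this section the data are
$$\omega_0(t)=\omega(t)=Lt,\qquad\omega_2(s,t)=\frac L2(s+t),\qquad R=R_0=\frac1L.\tag{15}$$
All radii scale as $1/L$, so we take $L=1$.

**Definition 1.** A *test problem* consists of:

- a finite-dimensional real normed space $X=Y=\mathscr D$;
- an operator $F(v)=v-G(v)$, where $G(v)=\frac12B(v,v)$ and $B$ is symmetric and bilinear with $\|B\|\le1$;
- a divided difference satisfying $(C_3)$ on $S(0,1)$.

With $x_*=0$, every test problem satisfies (C). It also satisfies the hypotheses of [2], with $\omega_1=2$.

For the data (15) we have $a=t$, $N=t^2/2$, $s=t^2/(2(1-t))$, $w=s^2/2$, $b=(s+t)/2$ and $c=(s+u)/2$. The relation $s=st+t^2/2$ gives
$$f=2b^2,\qquad t-w=2b(1-b).\tag{16}$$
On $(0,2/3]$ we have $s\le b\le t$, and $u$ increases strictly from $0$. Moreover $u\ge w+bf/(1-b)$, and this lower bound equals $2$ at $t=2/3$. Hence there are unique numbers $\rho_0,\rho_1\in(0,2/3)$ with
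$$u(\rho_0)+2s(\rho_0)+\rho_0=2,\qquad u(\rho_1)=1.\tag{17}$$
The regular numbers are those in $(0,\rho_1)$. For them, (16) gives
$$(1-c)(\Phi(t,0)-t)=2b(b+c-1)=b(u+2s+t-2).\tag{18}$$
Therefore $\min\{\rho_0,\rho_1\}\le\rho\le\rho_1$.

**Theorem 2.** *For the data (15) with $L=1$, the following hold.*

1. *If $\alpha\le-16/9$ or $\alpha\ge91/36$, then $\rho=\rho_1$. Some test problem has a point $x_0$ with $\|x_0\|=\rho$ for which $x_1$ does not exist.*
2. *If $-16/9<\alpha\le0$, then $\rho=\rho_0$. For some test problem, method (2) has a 3-cycle on the sphere $\|x\|=\rho$.*
3. *If $0<\alpha<91/36$, then $\rho_0\le\rho\le\rho_1$. For every $\rho'>\rho$, some test problem has a point $x_0\in S(0,\rho')$ for which $x_1$ does not exist or $\|x_1\|>\|x_0\|$.*

*Thus, for every $\alpha$, $\rho$ is the largest radius that guarantees convergence with non-increasing errors. In cases 1 and 2 it is the largest radius that guarantees convergence.*

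For instance, $\rho=2-\sqrt2$ for $\alpha=0$, and $\rho=0.5269\ldots$ for $\alpha=-1$. The proof occupies the rest of the section.

### 3.1. Scalar Inequalities

At $t=2-\sqrt2$ we have $s=\sqrt2-1$, $b=f=1/2$ and $u\ge w+1/2=t$, with equality for $\alpha=0$. Hence, for every $\alpha$,
$$\rho_0\le2-\sqrt2,\quad\text{and at }t=\rho_0:\quad b\le\tfrac12,\quad\frac t{1-t}\le\sqrt2,\quad u\ge t>s.\tag{19}$$
At $t=1/2$ we have $s=1/4$ and
$$u=\tfrac1{32}+\tfrac9{32}\big(|\alpha|+\tfrac35|1-\alpha|\big).$$
This is less than $1$ exactly when $-16/9<\alpha<91/36$. Since $2s+t=1$ at $t=1/2$, we conclude from (17) that
$$\tfrac12<\rho_0<\rho_1\ \text{ if }-\tfrac{16}9<\alpha<\tfrac{91}{36},\qquad\rho_1\le\rho_0\ \text{ otherwise}.\tag{20}$$

**Lemma 1.** *Let $-16/9<\alpha\le0$ and $t=\rho_0$. Put $\tau=|\alpha|t/(1-t)$ and $q=(1-\alpha)bf/(1-b)$, so that $u=w+\tau f+q$. Then $q\ge f$ and $q+w\ge\tau f$.*

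**Proof.** By (16) and (17),
$$\tau f+q-f=u-w-f=2-2b-4b^2=2(1-2b)(1+b).$$
Suppose $q<f$. Then $|\alpha|b<1-2b$, and (19) gives
$$\tau f\le2\sqrt2\,b(1-2b)\le2(1-2b)(1+b).$$
This contradicts the preceding identity.

For the second inequality, $t\in[1/2,4/5]$ implies $b\ge3t/4$ and $t(1-t)/(2-t)^2\ge1/9$. Using $b=t(2-t)/(4(1-t))$, we get
$$\frac{(q+w)(1-t)}{ft}=(1+|\alpha|)\frac{2-t}{4(1-b)}+\frac{t(1-t)}{(2-t)^2}\ge\frac35(1+|\alpha|)+\frac19\ge|\alpha|.\qquad\square$$

**Lemma 2.** *Let $\alpha>0$, let $j$ be the least integer with $\alpha j\ge1$, and put*
$$T_l=J+N\sum_{k\ge l}(1+\alpha k)t^k .$$
*Then $T_j\ge s$ for $\rho_0\le t<2/3$.*

**Proof.** The quotient
$$\frac{T_j}s=\frac Js+t^j\Big(1+\alpha j+\frac{\alpha t}{1-t}\Big)$$
increases with $t$, so it suffices to take $t=\rho_0$. Since $J=u-w-\alpha N\sum kt^k$,
$$\frac{T_j-s}s=\frac{u-f}s-\Delta,\qquad\Delta=\alpha(1-t)\sum_{k<j}kt^k-t^j .$$
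By (17), $(u-f)/s=(2-t)/s-3-s/2$. The right side decreases in $t$, so by (19) it is at least $(\sqrt2-1)/2>0.207$. It remains to show that $\Delta<0.207$.

If $j=1$, then $\Delta<0$. Let $j=l+1\ge2$. Then $\alpha<1/l$, and hence
$$\Delta\le\frac{t+\dots+t^l}l-2t^{l+1}.$$
For $l\ge7$, (19) bounds this by $\sqrt2/7<0.203$.

For $0<\alpha<1$, the function $u$ is at most its value for $\alpha=1$. With $\alpha=1$ and $t=0.57$ one finds $u+2s+t<1.993$. Thus $0.57<\rho_0<0.586$. Insert $0.586$ in the positive terms and $0.57$ in the negative term. For $l=1,\dots,6$ this bounds $\Delta$ by $0,\ 0.10,\ 0.17,\ 0.20,\ 0.20,\ 0.19$, respectively. □

### 3.2. An Extremal Step

Fix $t\in(0,2/3)$, an integer $K\ge1$, and $\mu\in[-1,1]$. Fix also numbers $\varepsilon_k\in[-1,1]$, with $\varepsilon_0=1$ and $\varepsilon_k$ constant for $k\ge K+1$. Put $\kappa_0=\operatorname{sgn}\alpha$ and $\kappa_1=\operatorname{sgn}(1-\alpha)$, where $\operatorname{sgn}0=1$.

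Let $V=\mathbb R^{K+4}$, with elements $v=(v_0,\dots,v_K;\ \eta(v);\ \pi(v),\chi(v))$. Set
$$|v|_1=|\eta(v)|+\sum_{k=0}^K|v_k|,\qquad\|v\|=\max\{|v|_1,|\pi(v)|,|\chi(v)|\}.$$
Let $\sigma(v)=\sum v_k$ and $A=\sigma+\eta$. Define the unit vectors
$$\mathbf e=(1,0,\dots,0;0;1,1),\quad\mathbf h=(0,\dots,0;1;1,1),\quad\mathbf m=(1,0,\dots,0;0;\kappa_1,-\mu\kappa_1),$$
and the linear map
$$Mv=\Big(0,v_0,\dots,v_{K-2},v_{K-1}+v_K;\ \eta(v);\ \kappa_0A(v),\ \sum_{k=0}^K\varepsilon_{k+1}v_k-\mu\kappa_0\eta(v)\Big).$$
Then $\|Mv\|\le|v|_1$, $\sigma M=\sigma$ and $\eta M=\eta$. For $k\ge1$,
$$\pi(M^k\mathbf e)=\pi(M^k\mathbf h)=\kappa_0,\qquad\chi(M^k\mathbf e)=\varepsilon_k,\qquad\chi(M^k\mathbf h)=-\mu\kappa_0.\tag{21}$$
Finally, put
$$y=-N\sum_{k\ge0}t^kM^k\mathbf e .$$
Then $\|y\|=s$, $\sigma(y)=-s$ and $\eta(y)=0$. If $\alpha>0$, also $\pi(y)=-s$.

Call an operator *admissible* at a pair $(v,v')$ of distinct points if it satisfies the secant equation there and lies within $(\|v\|+\|v'\|)/2$ of $I$. The mean value divided difference $I-\frac12B(v+v',\cdot)$ is admissible at every such pair. We use it wherever no other choice is specified. The symbol $\oplus_1$ denotes a direct sum with the sum norm.

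**Lemma 3.** *Let $X=X'\oplus_1V$ and $x\in X'$ with $\|x\|=t$. Let $F$ be as in Definition 1, and suppose that*
$$B(x,x)=t^2\mathbf e,\qquad B(x,v)=tMv\quad(v\in V),\qquad G(y)=w\mathbf h .$$
*Then, for an admissible choice of $[y,x;F]$, the first two substeps from $x$ give $y$ and*
$$z=w\mathbf h+\alpha N\sum_{k\ge1}kt^kM^k\mathbf e+\alpha w\sum_{k\ge1}t^kM^k\mathbf h+\frac{(1-\alpha)bf}{1-b}\,\mathbf m.\tag{22}$$
*Moreover, $\|z\|=\pi(z)=u$, and*
$$\chi(y)=-N\sum_{k\ge0}\varepsilon_kt^k,\qquad\chi(z)=w+\alpha N\sum_{k\ge1}k\varepsilon_kt^k-\mu J.\tag{23}$$
*Suppose also that $c<1$, $z\ne y$, $G(z)=\gamma\mathbf h$, and*
$$c(\chi(z)-\chi(y))=\gamma-w.\tag{24}$$
*Then an admissible choice of $[y,z;F]$ gives*
$$x^+=\frac{w-c\chi(y)}{1-c}\,\mathbf h.\tag{25}$$

**Proof.** Here $E=B(x,\cdot)$ and $d=-N\mathbf e$, so (9) shows that the first substep gives $y$.

Put $\mathbf p=N\mathbf e-w\mathbf h-bs\,\mathbf m$. We have $N-w=b(t-s)\ge0$ and $N+w\le b(t+s)$. Thus
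$$|\mathbf p|_1=w+|N-bs|\le bt,\qquad|\pi(\mathbf p)|,\ |\chi(\mathbf p)|\le N-w+bs=bt .$$
Choose a functional $\ell$ of norm one on $X'$ with $\ell(x)=t$, and define
$$P(x'+v)=\ell(x')\,\mathbf p/t+bA(v)\,\mathbf m .$$
Then $\|P\|\le b$ and $P(x-y)=N\mathbf e-w\mathbf h=G(x)-G(y)$. Hence $I-P$ is admissible at $(y,x)$.

Since $F(y)=y-w\mathbf h$, we have $P^kF(y)=-fb^k\mathbf m$ for $k\ge1$. Now (10) gives (22), and therefore $\|z\|\le u$. By (21) we obtain $\pi(z)=u$ and (23).

For the last assertion, put $Q(x'+v)=c\chi(v)\mathbf h$. Its norm is $c=(\|y\|+\|z\|)/2$, and (24) is the secant equation for $I-Q$. Thus $I-Q$ is admissible at $(y,z)$, and $x^+=(I-Q)^{-1}(G(y)-Qy)$ equals (25). □

### 3.3. Proof of Theorem 2

For cases 1 and 3 we take $X=\mathbb R\oplus_1V$, $x=(t,0)$, and
$$G(\xi,v)=\big(0,\ \tfrac12\xi^2\mathbf e+\xi Mv+\tfrac12\beta(v)^2\mathbf h\big),\tag{26}$$
where $\beta$ is a functional of norm at most one with $\beta(y)=-s$. The associated bilinear map satisfies
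$$\|B((\xi,v),(\xi',v'))\|\le(|\xi|+\|v\|)(|\xi'|+\|v'\|),$$
so Lemma 3 applies.

**Case 1.** By (20), $\rho=\rho_1$. Take $t=\rho_1$, $\beta=\sigma$, and any parameters $K,\mu,\varepsilon_k$. Then $\|z\|=1>\|y\|$, so $(C_3)$ places no restriction on $[y,z;F]$. Choose it to be an operator of rank at most one that satisfies the secant equation. It is singular, so $x_1$ does not exist. This construction at $t=\rho_1$ works for every $\alpha$.

**Case 2.** By (20), $\rho\ge\rho_0$. Take $t=\rho_0$, $K=1$ and all $\varepsilon_k=1$.

Let $X=V^{(0)}\oplus_1V^{(1)}\oplus_1V^{(2)}$ consist of three copies of $V$, indexed modulo $3$. Write $\eta_i=\eta(v^{(i)})$ and $\sigma_i=\sigma(v^{(i)})$. For $|\delta|\le1$, define
$$G(v)^{(i)}=\big(\tfrac12\eta_{i-1}^2+\delta\,\sigma_{i-1}\eta_{i-1}\big)\mathbf e+\eta_{i-1}Mv^{(i)}+\tfrac12\sigma_i^2\,\mathbf h.\tag{27}$$
The associated map $B$ depends only on the coordinates $v_k^{(i)}$ and $\eta_i$. Each quadratic monomial in these coordinates occurs in at most one term of one component of (27). So $B$ sends each pair of the corresponding coordinate vectors to a vector of norm at most one. Hence
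$$\|B(v,v')\|\le\sum_i|v^{(i)}|_1\ \sum_i|v'^{(i)}|_1\le\|v\|\,\|v'\|.$$
Let $x=t\mathbf h\in V^{(0)}$. Since $\eta(\mathbf h)=1$ and $\sigma(\mathbf h)=\eta(y)=0$, Lemma 3 applies with $V=V^{(1)}$.

*Choice of $\delta$.* In the notation of Lemma 1, (22) gives
$$\eta(z)=w(1-\tau),\qquad\sigma(z)=q-\tau s.$$
Neither value depends on $\mu$ or $\delta$. If $\tau\le1$, then $\sigma(z)\ge f-s=w$. If $\tau>1$, then $\sigma(z)=q-\tau f+\tau w\ge(\tau-1)w$. In both cases $\sigma(z)>0$ and $\sigma(z)\ge|\eta(z)|$.

We may therefore take $\delta=-\eta(z)/(2\sigma(z))$. This removes the component of $G(z)$ in $V^{(2)}$ and leaves $G(z)=\frac12\sigma(z)^2\mathbf h\in V^{(1)}$.

*Choice of $\mu$.* Here $J=\tau w+q$, and (24) reads
$$(s+u)(f-\tau s-\mu J)=\sigma(z)^2-s^2.\tag{28}$$
At $\mu=-1$ the left side equals $(s+u)(f+\sigma(z)+\tau w)$. This is at least $\sigma(z)^2$, because $0<\sigma(z)\le u$.

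At $\mu=1$ the left side equals $f^2-(u-w)^2$. This is at most the right side, because
$$\sigma(z)^2+(u-w)^2=(q-\tau s)^2+(q+\tau f)^2\ge2q^2\ge f^2+s^2 .$$
Hence (28) has a solution $\mu\in[-1,1]$.

*The cycle.* By (19) and (20), $z\ne y$ and $c<1$. Since $\chi(y)=-s$, formulas (25) and (18) give
$$x^+=\Phi(t,0)\mathbf h=t\mathbf h\in V^{(1)}.$$
The map (27) commutes with the cyclic shift of the three copies, which is an isometry. Transport the two chosen divided differences by this shift. The six pairs involved are distinct, so this defines a test problem.

The three copies of $t\mathbf h$ now form a 3-cycle of (2). Theorem 1 then forces $\rho\le\rho_0$.

**Case 3.** The inequalities $\rho_0\le\rho\le\rho_1$ follow from (20). We show that the bound $\varphi(t)$ is attained for every $t\in[\rho_0,\rho_1)$.

Use (26) with $\beta=\pi$. Then $z\ne y$, because $\pi(y)<0<\pi(z)$. Also $\gamma=u^2/2=W(u)$, so $\gamma-w=c(u-s)$. By (4) and (23), condition (24) becomes
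$$(1+\mu)J+N\sum_{k\ge0}(1+\alpha k)(1-\varepsilon_k)t^k=2s.\tag{29}$$

If $J\ge s$, take $K=1$, all $\varepsilon_k=1$ and $\mu=2s/J-1$. Then (29) holds. Set $\lambda=0$.

If $J<s$, the numbers $T_l$ of Lemma 2 decrease to $J$. Hence there is $K\ge j$ with $T_{K+1}<s\le T_K$. Take $\mu=1$, $\varepsilon_k=1$ for $k<K$, and $\varepsilon_k=-1$ for $k>K$. As $\varepsilon_K$ runs from $1$ to $-1$, the left side of (29) runs from $2T_{K+1}$ to $2T_K$. Choose $\varepsilon_K$ so that (29) holds, and set $\lambda=1/(1+\alpha K)$.

In both situations,
$$\lambda\le\tfrac12,\qquad\lambda\mu=\lambda,\qquad\varepsilon_k(1-\lambda-\lambda\alpha k)=|1-\lambda-\lambda\alpha k|\quad(k\ge0).$$
By (24), $w-c\chi(y)=W(u)-c\chi(z)$. Combine these two equal numbers with weights $1-\lambda$ and $\lambda$, and use (23):
$$\begin{aligned}w-c\chi(y)&=(1-\lambda)w+\lambda W(u)+c\Big[N\sum_{k\ge0}|1-\lambda-\lambda\alpha k|t^k-\lambda w+\lambda J\Big]\\&=(1-c)\Phi(t,\lambda).\end{aligned}$$
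The last equality uses $\lambda\le1/2$. By (25), $\|x^+\|=\Phi(t,\lambda)\ge\varphi(t)$. The proof of Theorem 1 gives the reverse inequality.

If $\rho=\rho_1$, the construction of case 1 finishes the proof. Suppose $\rho<\rho_1$. For the data (15), each $\Phi(t,\lambda)/t$ is strictly increasing in $t$, and hence so is $\varphi(t)/t$. By (7), $\varphi(t)>t$ on $(\rho,\rho_1)$. Any $t<\rho'$ in this interval gives $\|x_1\|>\|x_0\|$. □

**Remark 1.** Theorem 2 concerns the data (15), with all norms and all divided differences permitted in [2]. A particular space or a particular divided difference may allow a larger ball. For $0<\alpha<91/36$ we have not determined the largest radius that guarantees possibly non-monotone convergence. The proof shows that it lies in $[\rho,\rho_1]$.

## 4. Numerical Examples

We use the three examples of [2], with the same constants and the mean value divided difference. In each of them, $\omega_0(t)=L_0t$, $\omega(t)=Lt$ and $\omega_2(s,t)=L_0(s+t)/2$, with $L_0\le L$. We take $R=1/L_0$. Then
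$$N=\frac{L_0(3L-L_0)}{2(L+L_0)}\,t^2 .$$

**Example 1.** On the closed unit ball of $\mathbb R^3$, let
$$F(x)=\Big(e^{x_1}-1,\ \frac{e-1}2x_2^2+x_2,\ x_3\Big)^T.$$
Here $x_*=0$, $L_0=e-1$ and $L=e^{1/(e-1)}$.

**Example 2.** On the closed unit ball of $C[0,1]$, let
$$F(x)(\xi)=x(\xi)-5\int_0^1\xi\theta\,x(\theta)^3\,d\theta.$$
Here $x_*=0$, $L_0=7.5$ and $L=15$.

**Example 3.** On $C[0,1]$, let
$$F(x)(\xi)=x(\xi)-\frac12\int_0^1\big(\min\{\xi,\theta\}-\xi\theta\big)\,x(\theta)^2\,d\theta.$$
Here $x_*=0$ and $L_0=L=1/8$. We take the whole space as the domain, since both analyses produce radii larger than one.

Table 1 lists the radius $r$ reported in [2] and the radius $\rho$, rounded down. Each new entry $t$ can be checked from $\Phi(t,\lambda)<t$. For $\alpha\le0$, use $\lambda=0$. For $\alpha>0$, use $\lambda=1/4$ in Examples 1 and 3. In Example 2, use $\lambda=2/5$ for $\alpha=0.75$ and $\lambda=1/3$ for $\alpha=1$.

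**Table 1.** Convergence radii.

| | | $\alpha=-1$ | $\alpha=-0.5$ | $\alpha=0$ | $\alpha=0.75$ | $\alpha=1$ |
|---|---|---|---|---|---|---|
| Example 1 | $r$ | 0.0633 | 0.0816 | 0.1154 | 0.1481 | 0.1662 |
| | $\rho$ | 0.303 | 0.316 | 0.336 | 0.334 | 0.333 |
| Example 2 | $r$ | 0.0124 | 0.0163 | 0.0238 | 0.0264 | 0.0275 |
| | $\rho$ | 0.0599 | 0.0625 | 0.0663 | 0.0672 | 0.0673 |
| Example 3 | $r$ | 0.877 | 1.129 | 1.594 | 2.063 | 2.328 |
| | $\rho$ | 4.21 | 4.40 | 4.68 | 4.64 | 4.62 |

The radii grow by factors between about 2 and 4.8. The largest gain is for the sixth order method.
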